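# The Exact Price of Double Robustness in Minimax Instrumental Variable Regression without Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the least norm solution of a nonparametric instrumental variable (IV) equation from two working models, one for the solution and one for its Lagrange multiplier. When both are correct, Bennett et al. (2023a) obtain an $L_2$ rate that needs neither identification nor closedness. We ask whether one correct model is enough when we do not know which one it is, and we answer this exactly. Over any open set of distributions, asymptotic error $a$ under the first model and $b$ under the second are jointly attainable if and only if $a+b\ge\Delta$. Here $\Delta$ measures how far a solution in the first model can lie from the least norm solution. A screened minimax estimator attains the whole frontier and keeps the existing finite sample rate when both models are correct. It is doubly robust under identification. In contrast, a one-dimensional failure of identification can rule out double robustness for every estimator, even with linear working models. The lower bound uses oscillating perturbations of the first stage that turn an approximate Lagrange multiplier into an exact one.

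## 1 Introduction

Instrumental variables are a basic tool for learning structural relationships from confounded data. In nonparametric IV regression (Newey and Powell, 2003), we observe i.i.d. copies of $(X,Y,Z)$ and seek a function $h$ with
$$
\mathbb E[Y-h(X)\mid Z]=0 .
$$
We write this as $\mathcal Th=r_0$, where $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$. The equation often has many solutions, and a common target is the solution $h_0$ of least $L_2$ norm.

Bennett et al. (2023a) treat $h_0$ as the solution of a constrained program. They minimize its empirical Lagrangian over a class $\mathcal H$, after maximizing over a class $\mathcal G$. Their analysis needs neither uniqueness of the solution nor any closedness relation between $\mathcal T$ and the classes. Two conditions remain: $\mathcal H$ contains $h_0$, and $\mathcal G$ contains a Lagrange multiplier.

A method with two working models invites the question of *double robustness*. Can a single estimator converge to $h_0$ whenever at least one of the two is correct? There is reason to expect so, because each model suffices for consistency if we know that it is the correct one. To our knowledge, the question has not been studied.

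We show that the answer is governed by identification. Let $\Delta$ be the largest distance between $h_0$ and a solution lying in $\mathcal H$, over the distributions under consideration at which $\mathcal G$ contains a nonconstant multiplier. Our main result states that an estimator with asymptotic error at most $a$ when $\mathcal H$ is correct, and at most $b$ when $\mathcal G$ is correct, exists if and only if
$$
a+b\ \ge\ \Delta .
$$
This holds for arbitrary compact classes, convex or not, and for any open set of distributions with continuous positive densities. The errors are measured at fixed distributions as $n\to\infty$. The lower bound therefore applies even to estimators that converge arbitrarily slowly.

The matching estimator retains the finite sample bound of Bennett et al. (2023a) when both models are correct. With $a=0$, it approaches the solution set when either model is correct. Thus *solving* the IV equation is doubly robust, while *selecting* its least norm solution generally is not. Table 1 collects these guarantees.

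**Table 1.** $L_2$ guarantees for $h_0$. Rates are stated for finite or parametric classes.

| | Both correct | Only $\mathcal H$ correct | Only $\mathcal G$ correct |
|---|---|---|---|
| Bennett et al. (2023a) | $n^{-1/4}$ | can be inconsistent | inconsistent |
| This work, $\mathcal T$ injective | $n^{-1/4}$ | consistent | consistent |
| This work, any $a\in[0,\Delta]$ | $n^{-1/4}$ | error $\le a$ | error $\le\Delta-a$, unimprovable |

Section 2 formalizes the question. Sections 3 and 4 give the estimator and its guarantees. Section 5 gives the lower bound and the exact trade-off. Section 6 relates them to the closest results, and Section 7 concludes. Proofs are in the appendix.

### 1.1 Related Works

The use of a strongly convex Lagrangian under realizability of both saddle point components appears in offline reinforcement learning (Zhan et al., 2022; Huang and Jiang, 2022) and, for IV regression, in Bennett et al. (2023a). Later work obtains faster or adaptive rates for $h_0$ from closedness or from a model for the conditional density (Bennett et al., 2023b; Li et al., 2024; Tan and Syrgkanis, 2026). These results do not treat the union of the two realizability conditions.

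Consistency under one known condition is in line with earlier work. Santos (2011) and Chen and Pouzo (2012) select a solution from a restricted class without identification. Burger and Osher (2004) link source conditions to exact penalization. Robins and Rotnitzky (2001) discuss when doubly robust estimators exist. Lewbel et al. (2023) obtain double robustness by checking the fit of two identified parametric moment models, and our screening step follows that idea.

Known impossibility results for IV problems concern guarantees that are uniform over distributions. They cover tests of completeness (Canay et al., 2013), robustness to invalid instruments (Deaner, 2019), and locally uniform inference on functionals (Graham and Rotnitzky, 2026). Such results are compatible with pointwise consistency, which is what we rule out. Ben-Artzi et al. (2015) prove a related deterministic result: general infinite linear systems cannot be solved in one limit, even when invertible. In our problem, injectivity removes the obstruction.

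Our lower bound borrows three ideas. Topological arguments against consistent tests go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Shah and Peters (2020) hide dependence at fine scales of a continuous variable. Correcting a quadratic equation by an oscillation whose amplitude is the square root of the defect is due to Nash (1954); see De Lellis and Székelyhidi (2009) for its combination with Baire's theorem.

## 2 Problem Setup

Let $X\in[-1,1]^{d_X}$, $Z\in[-1,1]^{d_Z}$ and $|Y|\le1$. The adjoint of $\mathcal T$ is $\mathcal T^*g=\mathbb E[g(Z)\mid X]$. Let $\mathcal N=\{h\in L_2(X):\mathcal Th=r_0\}$. When $\mathcal N$ is nonempty, its least norm element $h_0$ is the projection of any solution onto $(\ker\mathcal T)^\perp$. Hence
$$
\|h\|_2^2=\|h_0\|_2^2+\|h-h_0\|_2^2\qquad\text{for all }h\in\mathcal N. \tag{1}
$$
We call $g\in L_2(Z)$ a *multiplier* if $\mathcal T\mathcal T^*g=r_0$. In that case $h_0=\mathcal T^*g$. All these objects depend on the law $P$ of $(X,Y,Z)$, and we write $h_0(P)$ when needed.

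**Assumption 1 (Working models).** $\mathcal H$ and $\mathcal G$ are nonempty classes of Borel functions with values in $[-1,1]$, compact in the supremum norm. The class $\mathcal H$ contains the constants in $[-1,1]$.

We maintain this assumption throughout. After rescaling and adding the constants, it covers finite classes, Hölder balls and fixed neural network architectures with bounded weights. The two realizability conditions are:

- **(H)** $\mathcal N\neq\emptyset$ and $h_0\in\mathcal H$.
- **(G)** $\mathcal G$ contains a multiplier.

The source condition and the two realizability assumptions of Bennett et al. (2023a) amount to (H) and (G) together.

For a possibly randomized estimator $\hat h=(\hat h_n)$, define its *asymptotic error* at $P$ by
$$
\operatorname{err}(\hat h,P)=\inf\bigl\{t\ge0:\ P^n(\|\hat h_n-h_0\|_2>t)\to0\bigr\}.
$$
The estimator is *doubly robust* on a set of laws if this error is zero at each of them that satisfies (H) or (G).

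Our upper bounds hold for every law. For the lower bounds we need only well-behaved ones. Fix $\kappa$ to be the uniform distribution on either $[-1,1]$ or $\{-1,1\}$. A law is *regular* if it has a continuous, strictly positive density with respect to $dx\otimes\kappa\otimes dz$. We always express its density $p$ relative to $P_X\otimes\kappa\otimes P_Z$, where it is again continuous and positive.

Let $\mathcal V_\eta(P)$ be the set of regular laws that have the same $X$ and $Z$ marginals as $P$ and a density uniformly within $\eta$ of $p$. A set $\mathcal U$ of regular laws is *open* if every $P\in\mathcal U$ has $\mathcal V_\eta(P)\subset\mathcal U$ for some $\eta>0$.

The set $\mathcal U$ represents prior knowledge. It may fix both marginals, confine the law to a small total variation ball, or impose instrument strength through $\operatorname{Cov}(X,Z)>c$.

## 3 Screened Minimax Instrumental Variable Regression

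We start from the empirical Lagrangian of Bennett et al. (2023a):
$$
L_n(h,g)=\mathbb E_n\bigl[\tfrac12h(X)^2+(Y-h(X))g(Z)\bigr],\qquad F_n(h)=\max_{g\in\mathcal G}L_n(h,g).
$$
Write $L$ and $F$ for the population versions. Their estimator minimizes $F_n$ over $\mathcal H$. We build two variants, each relying on one working model, and then interpolate. Set $\tau_n=5\sqrt{\log(2n)/n}$.

**Relying on $\mathcal H$.** Let $\phi_1,\phi_2,\dots$ enumerate the monomials in $z$. We discard the candidates that visibly violate the IV equation:
$$
\hat{\mathcal H}=\Bigl\{h\in\mathcal H:\ \max_{j\le n}\bigl|\mathbb E_n[(Y-h(X))\phi_j(Z)]\bigr|\le\tau_n\Bigr\},
\qquad
\hat h_{\mathcal H}\in\arg\min_{h\in\hat{\mathcal H}}F_n(h).
$$

**Relying on $\mathcal G$.** Enumerate the polynomials in $x$ with rational coefficients, clipped to $[-1,1]$. Let $\mathcal S_n$ consist of the first $n$. We allow the estimator to leave $\mathcal H$ at a small cost:
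$$
\hat h_{\mathcal G}\in\arg\min_{h\in\mathcal H\cup\mathcal S_n}\ F_n(h)+\tau_n\mathbf 1\{h\notin\mathcal H\}.
$$

**Interpolating.** Fix $a\ge0$. If $\hat{\mathcal H}$ is empty, set $\hat h^{(a)}=\hat h_{\mathcal G}$. Otherwise, let $D_n^2=\mathbb E_n[(\hat h_{\mathcal G}-\hat h_{\mathcal H})^2]$ and set
$$
\hat h^{(a)}=\hat h_{\mathcal H}+t_n(\hat h_{\mathcal G}-\hat h_{\mathcal H}),\qquad t_n=\min\{1,a/D_n\},
$$
with $t_n=0$ if $D_n=0$. The estimator thus moves from $\hat h_{\mathcal H}$ toward $\hat h_{\mathcal G}$ by empirical distance at most $a$. By compactness, all minimizers exist and can be chosen measurably.

## 4 Guarantees under One or Both Working Models

Let $M_n=\sup_{h\in\mathcal H,g\in\mathcal G}|L_n(h,g)-L(h,g)|$. Define
$$
\omega(P)=\min_{h\in\mathcal H\cap\mathcal N}\|h-h_0\|_2,
$$
with $\omega(P)=0$ if $\mathcal H$ contains no solution.

**Theorem 1 (Upper bounds).** For every law $P$ and every $a\ge0$:

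1. If (H) and (G) hold, then $\|\hat h^{(a)}-h_0\|_2\le2\sqrt{M_n}$ with probability at least $1-1/n$.
2. If (H) holds, then $\operatorname{err}(\hat h^{(a)},P)\le a$.
3. If (G) holds, then $\operatorname{err}(\hat h^{(a)},P)\le(\omega(P)-a)_+$.

Up to an absolute constant, part 1 is the bound of Bennett et al. (2023a), so their complexity calculations apply. Part 2 needs no source condition. Part 3 needs no smoothness of $h_0$. We do not claim rates in parts 2 and 3.

**Corollary 1 (Double robustness).** Suppose (H) or (G) holds. Then $\inf_{h\in\mathcal N}\|\hat h^{(0)}-h\|_2\to0$ in probability. If in addition $\mathcal T$ is injective, or $\mathcal T^*\mathcal G\subset\mathcal H$, then $\hat h^{(0)}$ is consistent for $h_0$.

The only unresolved case is when $\mathcal G$ is correct and $\mathcal H$ contains a solution, but not the least norm one. One might try to check whether $\hat h_{\mathcal G}$ also solves the equation, and prefer it if it does. However, its residual vanishes at an unknown rate, so there is no evident threshold for this check. The next section shows that no procedure can perform it.

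## 5 The Exact Trade-off

### 5.1 Turning Approximate Multipliers into Exact Ones

For a bounded function $g$, define its *defect* and *slack* by
$$
\rho=r_0-\mathcal T\mathcal T^*g,\qquad s=\langle\rho,g\rangle=\mathbb E[Yg(Z)]-\|\mathcal T^*g\|_2^2 .
$$
A multiplier has $\rho=0$. This equation is quadratic in $\mathcal T$, so an oscillation that averages out of the density need not average out of the equation.

**Lemma 1 (Oscillation lemma).** Let $Q$ be regular with density $p$, and let $h(x)$ and $g(z)$ be bounded. Suppose that, under $Q$,
$$
\mathbb E[g(Z)]=\mathbb E[Y],\qquad s>0,\qquad \sqrt{2/s}\,\|\rho\|_\infty<\min p .
$$
Then there are regular laws $Q_j$ with the same $X$ and $Z$ marginals and the same $r_0$, whose densities have the form $p+\psi_j(x)u_j(z)$, such that:

1. $g$ is a multiplier at $Q_j$, and $\langle\psi_j,h\rangle=0$;
2. $\limsup_j\|\psi_j\otimes u_j\|_\infty\le\sqrt{2/s}\,\|\rho\|_\infty$;
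3. $\mathbb E_{Q_j}[\varphi]\to\mathbb E_Q[\varphi]$ for every $n$ and every bounded statistic $\varphi$ of $n$ observations.

In particular, a defect and a slack that are both of order $t$ can be removed by a perturbation of size $O(\sqrt t)$.

The lemma also limits specification testing. If $g\in\mathcal G$, any level $\alpha$ test of (G) has power at most $\alpha$ at every such $Q$, for every sample size.

### 5.2 The Two Conditions Cannot Be Told Apart

Lemma 1 defeats a procedure at one sample size. Applying it repeatedly produces a single law that defeats the procedure at infinitely many sample sizes.

**Theorem 2 (No pointwise consistent test).** Let $P$ be regular. Suppose $h\ne h_0$ is a solution at $P$ and $g$ is a nonconstant multiplier at $P$, both bounded by 1. Fix $\eta>0$, and let $\mathcal V$ be the set of laws in $\mathcal V_\eta(P)$ at which $h$ is a solution.

Let $\varphi_n\in[0,1]$ be statistics such that $\limsup_n\mathbb E_Q[\varphi_n]\ge\gamma$ at every $Q\in\mathcal V$ with injective $\mathcal T$. Then there is $Q\in\mathcal V$ at which $g$ is a multiplier, $\dim\ker\mathcal T=1$, and
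$$
\limsup_n\mathbb E_Q[\varphi_n]\ge\gamma .
$$

Here and below, "nonconstant" means not almost surely constant.

The statistician in Theorem 2 knows both marginals, one exact solution $h$, and the density to any prescribed uniform accuracy. They also know that either $h$ is the unique solution or the given function $g$ is a multiplier. Even so, no rule for deciding between these cases improves on a coin toss in the limit at every law.

### 5.3 The Attainable Errors

For a set of laws $\mathcal U$, define
$$
\Delta(\mathcal U)=\sup\bigl\{\|h-h_0(P)\|_2:\ P\in\mathcal U,\ \ h\in\mathcal H\cap\mathcal N,\ \ \mathcal G\text{ contains a nonconstant multiplier at }P\bigr\},
$$
with $\sup\emptyset=0$.

**Theorem 3 (Exact price of double robustness).** Let $\mathcal U$ be an open set of regular laws, and let $a,b\ge0$. The following are equivalent:

1. Some estimator has asymptotic error at most $a$ at every $P\in\mathcal U$ satisfying (H), and at most $b$ at every $P\in\mathcal U$ satisfying (G).
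2. The estimator $\hat h^{(a)}$ has this property.
3. $a+b\ge\Delta(\mathcal U)$.

Thus the best worst-case asymptotic error under "(H) or (G)" is exactly $\Delta(\mathcal U)/2$. Double robustness is possible exactly when $\Delta(\mathcal U)=0$, which is an identification condition within $\mathcal H$. The estimator $\hat h^{(0)}$ does not depend on $\mathcal U$, so it is doubly robust on every open set on which any estimator is.

**Example (Linear working models).** Let $X$ and $Z$ be uniform on $[-1,1]$, let $\kappa$ be uniform on $\{-1,1\}$, and take
$$
p(x,y,z)=1+\tfrac12x^3z+\tfrac1{100}yz .
$$
Let $\mathcal H$ and $\mathcal G$ be the affine functions bounded by 1. The instrument is correlated with $X$, and $h(x)=x/10$ is the unique affine solution. The function $g(z)=0.84z$ is a multiplier, with $h_0(x)=0.14x^3$. A direct calculation gives $\|h-h_0\|_2=0.4\|h\|_2$. Hence no open neighborhood of this law admits a doubly robust estimator.

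When only the marginals are known, $\Delta$ has a closed form.

**Corollary 2.** Let $\mathcal U$ consist of all regular laws with given $X$ and $Z$ marginals. Suppose every nonconstant $h\in\mathcal H$ has the same mean as some nonconstant $g\in\mathcal G$. Then
$$
\Delta(\mathcal U)=\max_{h\in\mathcal H}\sqrt{\operatorname{Var}h(X)} .
$$

In this setting, consider any estimator that is consistent under (G). Its worst-case asymptotic error under (H) is no smaller than that of reporting the sample mean of $Y$.

## 6 Discussions

### 6.1 Comparison to Bennett et al. (2023a)

The original minimax estimator needs both conditions. If (H) fails, it stays in $\mathcal H$ and so stays away from $h_0$. If (G) fails, it can be inconsistent even when $X=Z$: with $\mathcal G=\{0\}$ it simply minimizes $\mathbb E_n[h^2]$. Theorem 1 repairs both failures to the extent that Theorem 3 allows.

The original estimator does have a stability property. Its asymptotic error is $O(\sqrt{\epsilon_h+\epsilon_g})$, where $\epsilon_h$ and $\epsilon_g$ are the approximation errors of the two classes. Our $\hat h^{(0)}$ does not share this property, and the loss is unavoidable.

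**Corollary 3 (Robustness excludes stability).** Let $P$ be regular and satisfy (H). Suppose $\mathcal G$ contains a nonconstant multiplier and $\mathcal H$ contains a second solution $h\neq h_0(P)$. Let $\hat h$ be consistent at every regular law with injective $\mathcal T$ that satisfies (H). Then for every $\eta>0$, some $Q\in\mathcal V_\eta(P)$ satisfies (G) and
$$
\inf_{h'\in\mathcal H}\|h'-h_0(Q)\|_2\le\eta,\qquad \operatorname{err}(\hat h,Q)\ge\|h-h_0(P)\|_2-2\eta .
$$

So when $\mathcal H$ contains several solutions, tolerating an arbitrarily wrong $\mathcal G$ is incompatible with tolerating a slightly wrong $\mathcal H$.

### 6.2 Comparison to Doubly Robust Estimation of Functionals

Double robustness in the IV and proximal literature concerns identified linear functionals (Cui et al., 2024). The version in Bennett et al. (2023b) concerns which of two inverse problems is better posed, with realizability assumed for both. Our trade-off extends to functionals whether or not they are identified.

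**Corollary 4.** Let $w$ be a known function with $|w|\le1$, and let $\theta=\mathbb E[w(X)h_0(X)]$. Define asymptotic error using $|\hat\theta_n-\theta|$. Define $\Delta_w(\mathcal U)$ like $\Delta(\mathcal U)$, with $|\langle w,h-h_0\rangle|$ in place of $\|h-h_0\|_2$. On an open set $\mathcal U$, errors $a$ under (H) and $b$ under (G) are jointly attainable if and only if $a+b\ge\Delta_w(\mathcal U)$.

If all solutions give the same value of the functional, then $\Delta_w=0$. This explains why the obstruction does not appear for identified functionals.

### 6.3 The Role of Closedness

The two closedness conditions compared by Bennett et al. (2023a) behave differently here. The condition $\mathcal T^*\mathcal G\subset\mathcal H$ restores double robustness, by Corollary 1.

The condition $\mathcal T\mathcal H-r_0\subset\mathcal G$ does not. Theorem 2 makes no use of Assumption 1, so it applies to $\mathcal H=\{h\}$ and $\mathcal G=\{0,g\}$. These classes satisfy the condition at every law in $\mathcal V$.

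A known modulus of continuity for the density acts like the first condition. It places $\mathcal T^*\mathcal G$ in a known compact set, which can be added to $\mathcal H$. The hard laws in Theorem 2 therefore have continuous densities, but cannot share a modulus.

## 7 Conclusion

We determined how well the least norm IV solution can be estimated when only one of its two working models is correct. The attainable errors are exactly those with $a+b\ge\Delta$. One family of estimators attains all of them while preserving the known rate under joint realizability. Identification is unnecessary for that rate, but it decides whether double robustness is possible. It remains open whether the same frontier holds for other ways of selecting a solution, such as maximum entropy, and for nonlinear moment restrictions.

## Appendix A: Proofs for Section 4

### A.1 Preliminary Facts

The function $F$ is continuous on $L_2(X)$, and $F(h)=\frac12\|h\|_2^2$ for $h\in\mathcal N$. If $g_0\in\mathcal G$ is a multiplier, the identity underlying Bennett et al. (2023a) gives
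$$
F(h)\ge L(h,g_0)=\tfrac12\|h\|_2^2+\langle h_0-h,h_0\rangle=F(h_0)+\tfrac12\|h-h_0\|_2^2. \tag{2}
$$

Let $\xi_n$ be the supremum of $|\mathbb E_n-\mathbb E|$ over the functions
$$
\tfrac12h^2+(Y-h)g,\qquad (Y-h)\phi_j,\qquad (h-h')^2,
$$
where $h,h'\in\mathcal H\cup\mathcal S_n$, $g\in\mathcal G$ and $j\le n$. These functions are uniformly bounded. For each fixed $\epsilon$, they have a supremum norm $\epsilon$-cover of size $O(n^2)$. Hoeffding's inequality and a union bound give $\xi_n\to0$ in probability.

For one function whose range has length at most 5, a deviation exceeding $\tau_n$ has probability at most $2\exp(-2n\tau_n^2/25)=1/(2n^2)$. Hence, for fixed $h\in\mathcal H\cap\mathcal N$ and fixed $g_0\in\mathcal G$,
$$
P^n(h\notin\hat{\mathcal H})\le\frac1{2n},\qquad
P^n\Bigl(\max_{h'\in\mathcal S_n}|(L_n-L)(h',g_0)|>\tau_n\Bigr)\le\frac1{2n}. \tag{3}
$$

**Lemma 2.**

1. Under (G), $\|\hat h_{\mathcal G}-h_0\|_2\to0$ in probability.
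2. If $\mathcal H\cap\mathcal N=\emptyset$, then $P^n(\hat{\mathcal H}=\emptyset)\to1$.
3. Otherwise $P^n(\hat{\mathcal H}\ne\emptyset)\to1$, and the $L_2$ distance from $\hat h_{\mathcal H}$ to $\mathcal H_*=\{h\in\mathcal H\cap\mathcal N:\|h-h_0\|_2=\omega(P)\}$ tends to zero in probability.

*Proof.* Under (G), $h_0=\mathcal T^*g_0$ is bounded by 1. So there are deterministic $h_n\in\mathcal S_n$ with $h_n\to h_0$ in $L_2(X)$. By (2) and the definition of $\hat h_{\mathcal G}$,
$$
\tfrac12\|\hat h_{\mathcal G}-h_0\|_2^2\le F(\hat h_{\mathcal G})-F(h_0)\le F(h_n)-F(h_0)+\tau_n+2\xi_n .
$$
This proves part 1.

Next, let $d(h)=\sum_j2^{-j}|\mathbb E[(Y-h)\phi_j]|$. It is continuous. Since polynomials are dense in $L_2(Z)$, it vanishes exactly on $\mathcal N$. Every $h\in\hat{\mathcal H}$ satisfies
$$
d(h)\le\tau_n+\xi_n+2^{1-n}. \tag{4}
$$
If $\mathcal H\cap\mathcal N=\emptyset$, then $\min_{\mathcal H}d>0$ by compactness, and part 2 follows.

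Otherwise, (1) shows that $\mathcal H_*$ is the set of minimizers of $F$ on $\mathcal H\cap\mathcal N$. Fix $h_*\in\mathcal H_*$. By (3), $h_*\in\hat{\mathcal H}$ with probability tending to one, and then $F(\hat h_{\mathcal H})\le F(h_*)+2\xi_n$.

As $\delta\downarrow0$, the compact sets $\{h\in\mathcal H:d(h)\le\delta,\ F(h)\le F(h_*)+\delta\}$ decrease to $\mathcal H_*$. They are therefore eventually contained in any neighborhood of $\mathcal H_*$. Together with (4), this proves part 3. ∎

### A.2 Proof of Theorem 1

*Part 1.* Fix a multiplier $g_0\in\mathcal G$. By (3), with probability at least $1-1/n$ we have $h_0\in\hat{\mathcal H}$ and $|(L_n-L)(h,g_0)|\le\tau_n$ on $\mathcal S_n$. On this event, each $\tilde h\in\{\hat h_{\mathcal H},\hat h_{\mathcal G}\}$ satisfies
$$
L(\tilde h,g_0)-M_n\ \le\ F_n(\tilde h)+\tau_n\mathbf 1\{\tilde h\notin\mathcal H\}\ \le\ F_n(h_0)\ \le\ F(h_0)+M_n .
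$$
By (2), $\|\tilde h-h_0\|_2^2\le4M_n$. The same bound holds for the convex combination $\hat h^{(a)}$.

*Parts 2 and 3.* If $\mathcal H\cap\mathcal N=\emptyset$, then (H) fails, and part 3 follows from parts 1 and 2 of Lemma 2.

Otherwise, work on the event $\hat{\mathcal H}\neq\emptyset$. Since $\bigl|D_n-\|\hat h_{\mathcal G}-\hat h_{\mathcal H}\|_2\bigr|\le\sqrt{\xi_n}$,
$$
\|\hat h^{(a)}-\hat h_{\mathcal H}\|_2\le a+\sqrt{\xi_n},\qquad
\|\hat h^{(a)}-\hat h_{\mathcal G}\|_2\le(D_n-a)_++\sqrt{\xi_n}.
$$
Under (H), Lemma 2 gives $\hat h_{\mathcal H}\to h_0$, and the first bound proves part 2. Under (G), it gives $\hat h_{\mathcal G}\to h_0$ and $D_n\to\omega(P)$, and the second bound proves part 3. ∎

### A.3 Proof of Corollary 1

The estimator $\hat h^{(0)}$ equals $\hat h_{\mathcal H}$ when $\hat{\mathcal H}\ne\emptyset$, and equals $\hat h_{\mathcal G}$ otherwise. The first claim thus follows from Lemma 2. If $\mathcal T$ is injective, then $\omega(P)=0$. If $\mathcal T^*\mathcal G\subset\mathcal H$, then (G) implies (H). In both cases Theorem 1 gives consistency. ∎

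## Appendix B: Proofs for Sections 5 and 6

Throughout, $\mu$ and $\nu$ denote the marginals of $X$ and $Z$. No perturbation below changes them.

### B.1 Proof of Lemma 1

Let $f=\mathcal T^*g$.

**First step: the oscillations.** Let $\Phi$ be the distribution function of the first coordinate of $X$. The functions $\psi_j^0(x)=\sqrt2\cos(\pi j\Phi(x_1))$, $j\ge1$, are continuous and orthonormal in $L_2(\mu)$. Hence they converge weakly to zero.

On continuous functions, consider the linear map $A\psi=(\langle\psi,1\rangle,\langle\psi,f\rangle,\langle\psi,h\rangle)$. Let $B$ be a linear right inverse defined on its range. Since $A\psi_j^0\to0$, we have $\|BA\psi_j^0\|_\infty\to0$.

For large $j$, let $\psi_j$ be $\psi_j^0-BA\psi_j^0$, normalized in $L_2(\mu)$. Then $\psi_j$ is continuous and
$$
\psi_j\perp 1,f,h,\qquad\|\psi_j\|_2=1,\qquad\psi_j\rightharpoonup0,\qquad\limsup_j\|\psi_j\|_\infty\le\sqrt2 .
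$$
The operator $\mathcal T$ has the continuous kernel $k=\int p\,d\kappa$. The functions $k(\cdot,z)$ form a compact subset of $L_2(\mu)$, so $\|\mathcal T\psi_j\|_\infty\to0$.

**Second step: the correction.** Define the continuous function
$$
u_j=\rho/\sqrt s-\mathcal T\psi_j .
$$
Part 2 follows from the first step. Since $\int\rho\,d\nu=\mathbb E[Y]-\mathbb E[g]=0$ and $\psi_j\perp1,f$,
$$
\int u_j\,d\nu=0,\qquad\langle u_j,g\rangle=\sqrt s .
$$
Thus, for large $j$, $p+\psi_j\otimes u_j$ is a positive continuous density with the same $X$ and $Z$ marginals and the same $r_0$. Its operator is $\mathcal T_j=\mathcal T+u_j\langle\psi_j,\cdot\rangle$. Therefore
$$
\mathcal T_j^*g=f+\sqrt s\,\psi_j,\qquad
\mathcal T_j\mathcal T_j^*g=\mathcal Tf+\sqrt s\,\mathcal T\psi_j+\sqrt s\,u_j=\mathcal Tf+\rho=r_0 .
$$
This proves part 1.

**Third step: indistinguishability.** The densities of $Q_j$ are uniformly bounded and converge weakly to $p$ in $L_2(\mu\otimes\kappa\otimes\nu)$. Hence part 3 holds when $\varphi$ is a product of functions of single observations. Such products span a dense subspace of $L_2((\mu\otimes\kappa\otimes\nu)^n)$. For fixed $n$, the product densities are uniformly bounded. So part 3 holds for every bounded $\varphi$. ∎

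### B.2 Injective Kernels

Let $\mathcal K$ be the set of continuous functions $k(x,z)$ with $\int k\,d\mu\equiv1$ and $\int k\,d\nu\equiv1$. It is complete in the supremum norm. Write $\mathcal T_kh=\int k(x,\cdot)h(x)\,\mu(dx)$.

**Lemma 3.** The kernels with injective $\mathcal T_k$ are dense in $\mathcal K$. Moreover, there are open sets $W_m\subset\mathcal K$ with $\bigcap_mW_m=\{k:\dim\ker\mathcal T_k\le1\}$.

*Proof.* Apply Gram–Schmidt to the monomials. This gives orthonormal bases $(e_i)_{i\ge0}$ of $L_2(\mu)$ and $(e_i')_{i\ge0}$ of $L_2(\nu)$, with $e_0=e_0'=1$.

Approximate $k$ uniformly by a polynomial $\tilde k$, and replace $\tilde k$ by
$$
\tilde k-\int\tilde k\,d\mu-\int\tilde k\,d\nu+\iint\tilde k\,d\mu\,d\nu+1 .
$$
The result is still close to $k$ and has the form $1+\sum_{i,j=1}^NC_{ij}\,e_j\otimes e'_i$. Perturb $C$ slightly to make it invertible. Then add $\sum_{i>N}t_i\,e_i\otimes e_i'$, where the $t_i>0$ make $\sum_it_i\|e_i\|_\infty\|e_i'\|_\infty$ as small as desired. The resulting operator is injective.

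For the second claim, let $\delta_i(k)=\inf_{g\in L_2(\nu)}\|e_i-\mathcal T_k^*g\|_2^2$. As an infimum of continuous functions of $k$, it is upper semicontinuous. It equals the squared norm of the projection of $e_i$ onto $\ker\mathcal T_k$, so $\sum_i\delta_i(k)=\dim\ker\mathcal T_k$. Take $W_m=\{k:\sum_{i\le m}\delta_i(k)<3/2\}$. ∎

### B.3 Proof of Theorem 2

**First step: a family of laws at which $h$ is a solution.** Let $p$ be the density of $P$, and let $k^\circ=\int p\,d\kappa$. For $k\in\mathcal K$, define
$$
p_k(x,y,z)=p(x,y,z)+(k-k^\circ)(x,z)+\frac{y}{\int y^2d\kappa}\,[(\mathcal T_k-\mathcal T_{k^\circ})h](z).
$$
Then $\|p_k-p\|_\infty\le4\|k-k^\circ\|_\infty$. Choose $\eta'>0$ with
$$
4\eta'<\min\{\eta,\ \tfrac12\min p,\ \|h-h_0(P)\|_2\},
$$
and let $\mathcal B$ be the open ball of radius $\eta'$ around $k^\circ$ in $\mathcal K$.

For $k\in\mathcal B$, the function $p_k$ exceeds $\eta'$ and is the density of a law $P_k\in\mathcal V_\eta(P)$. Because $\int y\,d\kappa=0$, this law has operator $\mathcal T_k$ and $\mathbb E[Y\mid Z]=\mathcal T_kh$. Hence $P_k\in\mathcal V$.

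Two further facts hold throughout $\mathcal B$. First, $\mathcal T_k^*g\ne h$, because $\|\mathcal T_k^*g-h_0(P)\|_2\le\eta'$. Second, $\mathbb E[Y]=\int h\,d\mu=\int g\,d\nu$, because the last equality holds at $P$.

The defect and slack of $g$ at $P_k$ are
$$
\rho(k)=\mathcal T_k(h-\mathcal T_k^*g),\qquad s(k)=\langle h-\mathcal T_k^*g,\ \mathcal T_k^*g\rangle .
$$
Both are continuous in $k$, the former in the supremum norm. The set
$$
\mathcal Z=\{k\in\mathcal B:\rho(k)=0\}
$$
contains $k^\circ$. It is a relatively closed subset of an open subset of a complete metric space, so Baire's theorem applies to it.

**Second step: creating slack.** Fix $k_0\in\mathcal Z$ and $\epsilon\in(0,\eta')$ such that the $\epsilon$-ball around $k_0$ lies in $\mathcal B$. We claim that some $k$ with injective $\mathcal T_k$ satisfies
$$
s(k)>0,\qquad\|k-k_0\|_\infty+\sqrt{2/s(k)}\,\|\rho(k)\|_\infty<\epsilon . \tag{5}
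$$

Let $f=\mathcal T_{k_0}^*g$ and $v=h-f\ne0$. Since $\mathcal T_{k_0}v=0$, the function $v$ is orthogonal to $1$ and to $f$. Thus $\langle v,h-2f\rangle=\|v\|_2^2>0$, which shows that $h-2f$ is nonconstant. The function $g$ is nonconstant by assumption. So there are continuous mean zero functions $\alpha(x)$ and $\beta(z)$ with
$$
\langle\alpha,h-2f\rangle=1,\qquad\langle\beta,g\rangle=1 .
$$
Let $k_t=k_0+t\,\alpha\otimes\beta\in\mathcal K$. Then $\mathcal T_{k_t}^*g=f+t\alpha$, and
$$
s(k_t)=t-t^2\|\alpha\|_2^2,\qquad\|\rho(k_t)\|_\infty=O(t).
$$
Hence $k_t$ satisfies (5) for small $t>0$. Condition (5) is open in $k$, so Lemma 3 proves the claim.

**Third step: Baire's theorem.** For $m\ge1$, define
$$
O_m=\bigl\{k\in\mathcal Z\cap W_m:\ \mathbb E_{P_k}[\varphi_n]>\gamma-1/m\text{ for some }n\ge m\bigr\}.
$$
This set is open in $\mathcal Z$. To see that it is dense, take $k_0$, $\epsilon$ and $k$ from the second step. Since $\mathcal T_k$ is injective, there is $n\ge m$ with $\mathbb E_{P_k}[\varphi_n]>\gamma-1/m$.

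By (5) and $\epsilon<\eta'<\min p_k$, Lemma 1 applies at $P_k$. Let $k_j=k+\psi_j\otimes u_j\in\mathcal K$. Since $\psi_j\perp h$, we have $p_{k_j}=p_k+\psi_j\otimes u_j$. So the laws given by the lemma are the $P_{k_j}$. For large $j$:

- $\|k_j-k_0\|_\infty<\epsilon$, by (5) and part 2 of the lemma.
- $k_j\in\mathcal Z$, by part 1.
- $\mathbb E_{P_{k_j}}[\varphi_n]>\gamma-1/m$, by part 3.
- $k_j\in W_m$, because $\mathcal T_{k_j}$ agrees with the injective $\mathcal T_k$ on the hyperplane $\psi_j^\perp$.

Thus $O_m$ is dense in $\mathcal Z$, and there exists $k_\infty\in\bigcap_mO_m$.

At $Q=P_{k_\infty}$, the function $g$ is a multiplier and $\limsup_n\mathbb E_Q[\varphi_n]\ge\gamma$. The null space of $\mathcal T_{k_\infty}$ has dimension at most one, and it contains $h-\mathcal T_{k_\infty}^*g\neq0$. ∎

### B.4 Proof of Theorem 3

Statement 2 trivially implies statement 1.

*Statement 3 implies statement 2.* Under (H), apply part 2 of Theorem 1. Now let $P\in\mathcal U$ satisfy (G). If $\mathcal G$ contains a nonconstant multiplier, then $\omega(P)\le\Delta(\mathcal U)$. Otherwise $h_0$ is a constant in $[-1,1]$, so $h_0\in\mathcal H$ and $\omega(P)=0$. In both cases, part 3 of Theorem 1 bounds the error by $(\Delta(\mathcal U)-a)_+\le b$.

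*Statement 1 implies statement 3.* Take $P\in\mathcal U$, a solution $h\in\mathcal H$ with $h\neq h_0(P)$, and a nonconstant multiplier $g\in\mathcal G$. If no such triple exists, then $\Delta(\mathcal U)=0$ and there is nothing to prove. Choose $\eta$ with $\mathcal V_\eta(P)\subset\mathcal U$, and set
$$
\varphi_n=\mathbf 1\{\|\hat h_n-h\|_{L_2(\mu)}\le a+\eta\},
$$
averaged over any internal randomization.

At each $Q\in\mathcal V$ with injective $\mathcal T$, we have $h_0(Q)=h\in\mathcal H$. So (H) holds and $\mathbb E_Q[\varphi_n]\to1$. Theorem 2 then gives $Q\in\mathcal V_\eta(P)$ at which $g$ is a multiplier and $\limsup_n\mathbb E_Q[\varphi_n]=1$.

At both $P$ and $Q$, the least norm solution is $\mathbb E[g(Z)\mid X]$. Hence $\|h_0(Q)-h_0(P)\|_2\le\eta$, and the triangle inequality gives
$$
\operatorname{err}(\hat h,Q)\ \ge\ \|h-h_0(P)\|_2-a-2\eta . \tag{6}
$$
Since $Q$ satisfies (G), the left side is at most $b$. Let $\eta\downarrow0$ and take the supremum over $P$ and $h$. ∎

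### B.5 Proofs of Corollaries 2–4

*Corollary 2.* For any solution $h$, the function $h_0$ is the projection of $h$ onto $(\ker\mathcal T)^\perp$, which contains the constants. So $\|h-h_0\|_2^2\le\operatorname{Var}h(X)$.

Conversely, take a nonconstant $h\in\mathcal H$ and a nonconstant $g\in\mathcal G$ with the same mean $c\in(-1,1)$. Let $X,Y,Z$ be independent, with $Y$ following the exponential tilt of $\kappa$ that has mean $c$. This law is regular. At it, $h$ is a solution, $g$ is a multiplier, and $h_0=c$. Hence the upper bound is attained. ∎

*Corollary 3.* The derivation of (6) uses the guarantee under (H) only at laws with injective $\mathcal T$. Apply it with $a=0$, and note that $h_0(P)\in\mathcal H$ is within $\eta$ of $h_0(Q)$. ∎

*Corollary 4.* For necessity, repeat the derivation of (6) with $\varphi_n=\mathbf 1\{|\hat\theta_n-\langle w,h\rangle|\le a+\eta\}$. Since $|w|\le1$, it gives $b\ge|\langle w,h-h_0(P)\rangle|-a-2\eta$.

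For sufficiency, let $\hat\theta_{\mathcal H}=\mathbb E_n[w\hat h_{\mathcal H}]$ and $\hat\theta_{\mathcal G}=\mathbb E_n[w\hat h_{\mathcal G}]$. By the covering argument of Section A.1, they differ from $\langle w,\hat h_{\mathcal H}\rangle$ and $\langle w,\hat h_{\mathcal G}\rangle$ by $o_P(1)$. Output $\hat\theta_{\mathcal G}$ if $\hat{\mathcal H}$ is empty. Otherwise, output the point of $[\hat\theta_{\mathcal H}-a,\hat\theta_{\mathcal H}+a]$ closest to $\hat\theta_{\mathcal G}$.

Under (H), Lemma 2 gives $\hat\theta_{\mathcal H}\to\theta$, so the asymptotic error is at most $a$. Under (G), it gives $\hat\theta_{\mathcal G}\to\theta$. If $\mathcal H$ contains no solution, the output is then consistent. If it contains one, Lemma 2 also gives $|\hat\theta_{\mathcal H}-\theta|\le\Delta_w(\mathcal U)+o_P(1)$, where a constant multiplier is covered because it implies (H). So the asymptotic error under (G) is at most $(\Delta_w(\mathcal U)-a)_+\le b$. ∎
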